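# Exponentially Many Local Solutions of the Hard-Spheres Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

The hard-spheres (Tammes) problem asks for $p$ points on the unit sphere of $\mathbb R^d$ whose smallest mutual distance is maximal. It is a standard test in nonconvex constrained optimization and is believed to have very many local solutions. We prove that for $d=3$ and all large $p$ their number lies between $1.003^p$ and $C^p$. Here local solutions need not be strict, and they are counted up to isometries, relabelings and motions that never go below their value. The lower bound persists when the points that carry no Lagrange multiplier are discarded. It comes from solutions with value of order $1/p$; at any fixed fraction $\gamma<1$ of the optimal value we obtain $e^{c\sqrt p}$ solutions. In growing dimension the count can be superexponential: for $k\equiv1,3\pmod 6$, $d=k(k-1)/6$ and $p=d+k$, Steiner triple systems give at least $p^{(1/2-o(1))p}$ noncongruent nonglobal local solutions, all strict modulo rotations.

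**Key words:** Hard-spheres problems, nonlinear programming, local solutions, Lagrange multipliers, jammed packings, Steiner systems.

## 1 Introduction

Hard-spheres problems have long been used to assess nonlinear programming methods, including augmented Lagrangians [13], inexact restoration [15], and the combination of inexact restoration with spectral gradients by Gomes-Ruggiero, Martínez and Santos [8]. The authors of [8] observe that many nonoptimal points may satisfy the optimality conditions, and they compare algorithms by the values reached from fifty random starts. This raises two questions. How many local solutions are there, and how poor can they be?

The problem is

$$\text{maximize}\quad \delta(\omega)=\min_{i\ne j}\|\omega^i-\omega^j\|\qquad\text{subject to}\quad \omega^i\in\mathbb R^d,\ \ \|\omega^i\|=1,\ \ i=1,\dots,p. \tag{1}$$

A *local solution* is a local maximizer, strict or not. Two local solutions are *equivalent* if they have the same value $t$ and one can be joined to an isometric, relabeled copy of the other by a path on which $\delta\ge t$. Let $N(p,d)$ be the number of equivalence classes.

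For repelling particles in a fixed dimension, the number of local optima is expected to grow exponentially with $p$. Stillinger [21] gave a physical argument for this law, and there is numerical evidence for it on the sphere [3, 7]. Jammed states of discs in a narrow flat channel have been enumerated [1]. Clément and Steinerberger [4], noting the lack of rigorous results for Riesz energies on the sphere, constructed many critical points on the flat torus.

For (1) with $d=3$, small values of $p$ are studied in [14, 17]. Jammed configurations in higher dimensions are constructed in [5, 23]. Böröczky [2] and Kahle [10] built sparse planar packings out of long thin bridges. In those packings no single disc can move, which is weaker than local optimality. We know of no earlier superpolynomial lower bound for $N(p,3)$.

In this work we prove that, for all large $p$,

$$1.003^{\,p}\le N(p,3)\le C^{\,p}.$$

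The contribution is the lower bound; the upper bound follows from standard counting tools. The solutions we construct remain distinct after all points without a positive multiplier are discarded, so the count does not come from moving loose points between cavities. Their value is of order $1/p$, whereas the optimal value is of order $p^{-1/2}$. The same construction gives $e^{c\sqrt p}$ local solutions whose value is asymptotically any prescribed fraction $\gamma\in(0,1)$ of the optimum.

On a flat torus one obtains many local solutions by deleting points from a triangular lattice. On the sphere, curvature opens some contacts of the lattice, and a compressed row can buckle. We use a belt of five rows around the equator. Its outer rows press toward the equator, where the parallels are longer. An explicit system of positive multipliers shows that the inner rows withstand this pressure for exponentially many patterns of vacancies. Certifying rigidity by such multipliers, also called stresses, is an idea from tensegrity theory [6, 20].

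We also show that no exponential bound holds uniformly in $d$. Every Steiner system with $k$ points and $d>1$ blocks of size at least three gives a nonglobal local solution with $p=d+k\le 2d$, strict modulo rotations. In this range the global solution has been known since Rankin [19].

Section 2 describes the belts and their multipliers. Section 3 proves local optimality and the bounds for $d=3$. Section 4 treats growing dimension, and Section 5 lists what remains open.

**Notation.**

All norms of vectors are Euclidean, and $\delta^*(p)$ is the optimal value of (1) for $d=3$. It is known [9] that $\sqrt p\,\delta^*(p)\to(8\pi/\sqrt3)^{1/2}$.

A *contact* of $\omega$ is a pair of points at distance $\delta(\omega)$.

A *multiplier* is a family $\mu_{ij}=\mu_{ji}\ge0$, not identically zero and supported on contacts, such that $\sum_j\mu_{ij}\omega^j$ is parallel to $\omega^i$ for every $i$. By the first-order optimality conditions, every local solution has one.

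The *core* of a local solution is the set of points that belong to a contact on which some multiplier is positive.

The letter $C$ denotes absolute constants that may change from line to line.

## 2 Main Construction

The belt is a strip of the triangular lattice, wrapped around the equator and then slightly deformed. Throughout, $M$ is a sufficiently large integer. The symbols $O(\cdot)$ and $o(\cdot)$ refer to $M\to\infty$ and are uniform in all other data.

**Construction 2.1.** Let $w=(w_0,\dots,w_{M-1})\in\{3,4\}^M$, and set

$$n=36M,\qquad \theta=2\pi/n,\qquad \varepsilon=\theta^2/4=\pi^2/n^2 .$$

**Step 1.** *Sites.*

Take all pairs $(x,r)$ with row $r\in\{0,\pm1,\pm2\}$ and $x\in\mathbb Z+r/2$, where $x$ is read modulo $n$. For each $i$, delete $(36i+4w_i,0)$ and $(36i+32,0)$. There remain $178M$ sites. The planar position of $s=(x,r)$ is $q_s=(x,r\sqrt3/2)$.

**Step 2.** *Edges.*

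Let $E$ consist of the following pairs, whenever both sites are present:

- the *outer* edges, joining consecutive sites of row $2$ or of row $-2$;
- the *oblique* edges, joining $(x,r)$ to $(x\pm\frac12,r+1)$;
- the *inner* edges, which for each $j\equiv0\pmod4$ join $(j-\frac12,r)$ to $(j+\frac12,r)$ for $r=\pm1$, and $(j,0)$ to $(j+1,0)$.

```
r =  2     o---o---o---o---o
          / \ / \ / \ / \ / \
r =  1   o---o   o   o   o---o
          \ / \ / \ / \ /
r =  0     o---o   o   o   .
          / \ / \ / \ / \
r = -1   o---o   o   o   o---o
          \ / \ / \ / \ / \ /
r = -2     o---o---o---o---o
```

Figure 1: The edges near five consecutive columns. The dot is a deleted site.

**Step 3.** *Wrapping.*

Identify $z_s=(X,Y)$ with the point of the sphere with longitude $\theta X$ and latitude $\theta Y$. Let $z^0$ be the reference configuration of Lemma 2.2 below.

**Step 4.** *Local maximization.*

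Call a displacement field $\xi=(\xi^X,\xi^Y)$ on the sites *normalized* if $\xi(0,2)=0$ and $\xi^X(0,-2)=0$. For $e=ss'$ write $\Delta_e\xi=\xi_s-\xi_{s'}$, and put

$$\|\xi\|_E=\sum_{e\in E}\|\Delta_e\xi\|.$$

Let $\xi^w$ maximize $\delta(z^0+\xi)$ among the normalized fields with $\|\xi\|_E\le\rho\varepsilon$, where $\rho$ is the constant of Lemma 3.2. Define $z^w=z^0+\xi^w$.

The graph $E$ is connected, so a normalized field satisfies $\max_s\|\xi_s\|\le\|\xi\|_E$. In particular, the maximum in Step 4 is attained.

### 2.1 Some elementary properties

For a pair $e$ of sites, let $F_e(z)$ be their squared distance in $\mathbb R^3$ divided by $2\theta^2$. If their coordinates are $(X,Y)$ and $(X',Y')$, with differences $\Delta X$ and $\Delta Y$, then

$$F_e=\frac{2}{\theta^2}\Big(\sin^2\frac{\theta\Delta Y}2+\cos\theta Y\cos\theta Y'\,\sin^2\frac{\theta\Delta X}2\Big)=\tfrac12\|\Delta_ez\|^2-\varepsilon\,\Phi_e(z,\varepsilon). \tag{2}$$

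Here $\Phi_e$ is an entire function of $(\Delta X,Y,Y',\varepsilon)$, and

$$\Phi_e(z,0)=(Y^2+Y'^2)\Delta X^2+\tfrac16(\Delta X^4+\Delta Y^4).$$

For pairs at planar distance one, define the linearized elongation

$$\ell_e(\xi)=\langle\Delta_eq,\Delta_e\xi\rangle .$$

We shall use the periodic sequence

$$V_j=\tfrac92,\ \tfrac32,\ -\tfrac92,\ -\tfrac32\qquad\text{for } j\equiv0,1,2,3\pmod 4,$$

which satisfies $V_{j-1}+V_{j+1}=0$. Define a field $\varphi$ by

$$\varphi(j,\pm2)=\Big(0,\pm\frac{V_j}{\sqrt3}\Big),\qquad \varphi(j+\tfrac12,\pm1)=\Big(\frac{V_{j+1}-V_j}2,\pm\frac{V_j+V_{j+1}}{2\sqrt3}\Big),\qquad \varphi(j,0)=(V_{j+1},0).$$

Direct substitution gives $\ell_e(\varphi)=0$ on outer and oblique edges. It gives $\ell_e(\varphi)=-V_j$ on the pair of row $\pm1$ centered at $j$, and $\ell_e(\varphi)=-V_j-V_{j+1}$ on the pair $(j,0)(j+1,0)$. Consequently the field $\zeta(x,r)=(0,r)-\varphi(x,r)$ satisfies

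$$\ell_e(\zeta)=0\ \text{ on outer edges},\qquad \ell_e(\zeta)\ge\sqrt3/2\ \text{ on all other edges}. \tag{3}$$

**Lemma 2.2.** *There are fields $\chi$ and $\psi$, independent of $M$ and $w$, with the following properties. Both have period 4 and are symmetric about the equator, and $\chi$ is vertical and constant on each row. The configuration*

$$z^0=q+\varepsilon(\varphi+\chi)+\varepsilon^2\psi$$

*satisfies, with $F^0=\delta(z^0)^2/(2\theta^2)=\frac12+O(\varepsilon)$,*

$$F_e(z^0)-F^0\ \begin{cases}=O(\varepsilon^3)&\text{on outer edges},\\ =O(\varepsilon^2)&\text{on the other edges},\\ \ge2\varepsilon&\text{on pairs not in }E.\end{cases} \tag{4}$$

*Proof.* Pairs at planar distance greater than one are at planar distance at least $\sqrt3$ and can be ignored. For the other pairs, (2) gives

$$F_e(z^0)=\tfrac12+\varepsilon\big(\ell_e(\varphi+\chi)-\Phi_e(q,0)\big)+\varepsilon^2\big(\ell_e(\psi)+f_e\big)+O(\varepsilon^3),$$

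where $f_e$ is periodic, symmetric and independent of $\psi$.

On a horizontal pair of row $r$ we have $\Phi_e(q,0)=\frac32r^2+\frac16$. So the coefficient of $\varepsilon$ on outer edges is $-37/6$. On an oblique edge, $\Phi_e(q,0)$ depends only on the two rows, and we choose $\chi$ to make this coefficient $-37/6$ as well.

On the horizontal pairs of rows $\pm1$ and row $0$, the coefficient exceeds $-37/6$ by, respectively,

$$\tfrac92-V_j=0,\,3,\,9,\,6\qquad\text{and}\qquad 6-V_j-V_{j+1}=0,\,9,\,12,\,3\qquad(j\equiv0,1,2,3).$$

The excess is thus zero on $E$ and at least 3 elsewhere.

Let $\bar f$ be the mean of $f_e$ over the outer edges. A periodic horizontal displacement of the outer rows makes the coefficient of $\varepsilon^2$ equal to $\bar f$ on every outer edge. Let $\psi$ be this displacement plus a large fixed multiple of $\zeta$. By (3), the coefficient of $\varepsilon^2$ then exceeds $\bar f$ on all other edges. Hence $F^0$ is attained on an outer edge, and (4) follows. $\square$

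We also need the gradients of $F_e$. Let $z=z^0+\xi$ with $\max_s\|\xi_s\|\le\varepsilon$. For every edge $e=ss'$, (2) gives

$$\nabla_sF_e(z)=q_s-q_{s'}+O(\varepsilon). \tag{5}$$

For the outer edge from $s=(j,2)$ to $(j\pm1,2)$, it gives more precisely

$$\nabla_sF_e(z)=\Big(\mp\big(1-\tfrac{38}3\varepsilon\big),\ \frac{\varepsilon}{\sqrt3}\,(V_j-V_{j\pm1}-6)\Big)+O\big(\varepsilon^2+\max_{s'}\|\xi_{s'}\|\big). \tag{6}$$

The reflected formula holds in row $-2$.

Let $W_i$ be the set of sites with $36i-\frac12\le x\le36i+36$, and let $E_i$ be the set of edges inside $W_i$. Every edge belongs to one or two of the sets $E_0,\dots,E_{M-1}$. The next lemma expresses the rigidity of these windows in the plane.

**Lemma 2.3.** *Every field $\xi$ satisfies*

$$\sum_{e\in E_i}\|\Delta_e\xi\|\le C\Big(|\xi^X(36i,2)-\xi^X(36i,-2)|+\sum_{e\in E_i}|\ell_e(\xi)|\Big).$$

*Proof.* Up to translation there are only two windows, and both sides are seminorms on a finite-dimensional space. So it suffices to take $i=0$ and show that $\xi$ is constant on $W_0$ when the right side vanishes.

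The eight sites $(0,0)$, $(1,0)$, $(\pm\frac12,\pm1)$, $(0,\pm2)$ span a chain of six triangles glued along edges. On them, $\xi$ agrees with an infinitesimal rigid motion.

Add the other sites in order of increasing $x$. Each is joined to two earlier sites by nonparallel edges:

- $(j,2)$ is joined to $(j-1,2)$ and $(j-\frac12,1)$;
- $(j,0)$ is joined to $(j-\frac12,1)$ and $(j-\frac12,-1)$;
- $(j+\frac12,1)$ is joined to $(j,2)$ and $(j,0)$, or to $(j,2)$ and $(j-\frac12,1)$ if $(j,0)$ was deleted.

The negative rows are symmetric. Thus the same rigid motion gives $\xi$ on all of $W_0$. Its rotational part vanishes because $\xi^X(0,2)=\xi^X(0,-2)$. $\square$

### 2.2 Computation of approximate multipliers

We look for weights $\sigma_e$, symmetric about the equator, that make $z^0$ almost stationary for $\sum_e\sigma_eF_e$. Outer edges will have weight close to 3. The other weights are denoted as follows:

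- $\varepsilon a_j^\pm$ on $(j,2)(j\pm\frac12,1)$;
- $\varepsilon b_j^\pm$ on $(j,0)(j\pm\frac12,1)$;
- $\varepsilon H_j$ on $(j-\frac12,1)(j+\frac12,1)$;
- $\varepsilon G_j$ on $(j,0)(j+1,0)$.

These numbers are zero when the pair is not in $E$.

By (5) and (6), the terms of order $\varepsilon$ in the gradient give the equations

$$a_j^++a_j^-=24-4V_j,\qquad a_j^\pm=b_{j\pm1}^\mp+H_{j\pm1}-H_j,\qquad b_j^-+G_{j-1}=b_j^++G_j. \tag{7}$$

The first is the vertical equation in row 2. The second combines the two equations in row 1. The third is the horizontal equation in row 0, where the vertical equation holds by symmetry. The horizontal equation in row 2 is treated in the next proof.

Divide the columns into *cells* $\{4c,\dots,4c+3\}$. Within a cell, number the columns $0,1,2,3$ and write $H=H_0$, $G=G_0$. The last equation of (7) says that

$$b_0^-=b_0^++G,\qquad b_1^+=b_1^-+G,\qquad b_2^-=b_2^+=:b_2,\qquad b_3^-=b_3^+=:b_3.$$

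Let primes refer to the preceding cell. After eliminating $a_j^\pm$, the first equation of (7) for $j=-1,0,1,2$ becomes

$$b_2'+b_0^++G+H=30,\qquad b_3'+b_1^--2H=6,\qquad b_0^++H+b_2=18,\qquad b_1^-+G+b_3=42. \tag{8}$$

**Lemma 2.4.** *There are weights with $\sigma_e=3+O(\varepsilon)$ on outer edges and $\varepsilon\le\sigma_e\le C\varepsilon$ on all other edges, such that*

$$\sum_{e\in E}\sigma_e\nabla_sF_e(z^0)=O(\varepsilon^2)\qquad\text{at every site } s.$$

*Proof.* We use the six types of cells in Table 1. Each line satisfies (8) with each of its listed predecessors.

| type | preceded by | $H$ | $G$ | $b_0^+$ | $b_1^-$ | $b_2$ | $b_3$ |
|---|---|---|---|---|---|---|---|
| 0 | 5 | 17 | 0 | 0 | 22 | 1 | 20 |
| 1 | 0 | 16 | 12 | 1 | 18 | 1 | 12 |
| 2 | 0 | 15 | 12 | 2 | 16 | 1 | 14 |
| 3 | 2 | 13 | 12 | 4 | 18 | 1 | 12 |
| 4 | 1 or 3 | 11 | 17 | 1 | 16 | 6 | 9 |
| 5 | 4 | 4 | 19 | 1 | 5 | 13 | 18 |

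Table 1: Weights in a cell. Type 0 is used when the site in column 0 of row 0 is deleted.

Give the nine cells starting at column $36i$ the types

$$1,4,5,0,2,3,4,5,0\quad\text{if } w_i=3,\qquad\qquad 2,3,4,5,0,1,4,5,0\quad\text{if } w_i=4.$$

Then (7) holds everywhere, and all pairs containing a deleted site have weight zero.

The only weights whose computation involves a subtraction are $a_0^+=b_1^--H\in\{1,2,5\}$ and $a_0^-=6-a_0^+$. Hence each oblique or inner edge receives a positive integer multiple of $\varepsilon$.

Finally, give the outer edges between columns $j$ and $j+1$ the weight $3-\varepsilon t_j$, where

$$t_j=H_j+\tfrac12(a_j^++b_j^++G_j).$$

The second equation of (7) gives $t_{j-1}=H_j+\frac12(a_j^-+b_j^-+G_{j-1})$. The third then gives $t_j-t_{j-1}=\frac12(a_j^+-a_j^-)$. By (5) and (6), this is the horizontal equation at $(j,\pm2)$. $\square$

## 3 Theoretical results

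We first show that the maximum in Step 4 is attained in the interior of its domain. We then show that the word $w$ can be recovered from the core, and count the resulting solutions.

### 3.1 The construction gives local solutions

For a displacement $\xi$, write $D_e=F_e(z^0+\xi)-F_e(z^0)$.

**Lemma 3.1.** *If $\xi$ is normalized and $\|\xi\|_E\le\varepsilon$, then*

$$\varepsilon\|\xi\|_E\le C\sum_{e\in E}\sigma_e|D_e|.$$

*Proof.* Integrating (5) from $z^0$ to $z^0+\xi$, we obtain

$$|D_e-\ell_e(\xi)|\le C\varepsilon(\|\xi_s\|+\|\xi_{s'}\|),\qquad e=ss'\in E. \tag{9}$$

Put

$$T_i=\sum_{k<i}\ \sum_{e\in E_k}\|\Delta_e\xi\|,\qquad S=\sum_{e\ \text{outer}}|D_e|.$$

Since $\xi(0,2)=0$, we have $\|\xi_s\|\le T_i$ on $W_0\cup\dots\cup W_{i-1}$.

On an outer edge, $\ell_e(\xi)$ is the increment of $\xi^X$. Moreover, $\xi^X$ vanishes at $(0,\pm2)$. Summing (9) along both outer rows gives

$$|\xi^X(36i,2)-\xi^X(36i,-2)|\le S+Cn\varepsilon\,T_i .$$

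Since $n\varepsilon=O(1/M)$, Lemma 2.3 and (9) imply

$$T_{i+1}-T_i\le C\Big(S+\sum_{e\in E_i}|D_e|\Big)+\frac CM\,T_{i+1}.$$

Now $T_0=0$ and $(1-C/M)^{-M}$ is bounded. Therefore

$$\|\xi\|_E\le T_M\le C\Big(MS+\sum_{e\in E}|D_e|\Big).$$

Multiply by $\varepsilon$, and use $\varepsilon M\le1$ and the lower bounds on $\sigma_e$. $\square$

**Lemma 3.2.** *There is an absolute constant $\rho\in(0,1]$ with the following property. If $\xi$ is normalized, $\|\xi\|_E\le\rho\varepsilon$ and $\delta(z^0+\xi)\ge\delta(z^0)$, then $\|\xi\|_E\le C\varepsilon/n$.*

*Proof.* The assumption on $\delta$ gives $D_e\ge F^0-F_e(z^0)$. By (4) and Lemma 2.4, $\sigma_eD_e\ge-C\varepsilon^3$ on every edge. Hence

$$\sum_e\sigma_e|D_e|\le\sum_e\sigma_eD_e+Cn\varepsilon^3 .$$

Expand $\sum_e\sigma_eD_e$ at $z^0$. By Lemma 2.4, the linear term is at most $Cn\varepsilon^2\max_s\|\xi_s\|\le Cn\varepsilon^3$. By (2), the remainder is at most

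$$C\sum_{e\in E}\big(\|\Delta_e\xi\|^2+\varepsilon\max_s\|\xi_s\|^2\big)\le C\|\xi\|_E^2 .$$

Lemma 3.1 now gives

$$\varepsilon\|\xi\|_E\le C_0\big(n\varepsilon^3+\|\xi\|_E^2\big),$$

with $C_0$ independent of $\rho$. Take $\rho=\min\{1,1/(2C_0)\}$. The last term can then be absorbed in the left side, and $\|\xi\|_E\le2C_0n\varepsilon^2=2\pi^2C_0\,\varepsilon/n$. $\square$

**Theorem 3.3.** *For all large $M$ and every $w\in\{3,4\}^M$, the configuration $z^w$ is a local solution of (1) with $d=3$ and $p=178M$. Its value is $(1+o(1))\theta$ and its contacts belong to $E$. Every configuration joined to $z^w$ by a path on which $\delta\ge\delta(z^w)$ is a rotation of $z^0+\xi$, for some normalized $\xi$ with $\|\xi\|_E=O(\varepsilon/n)$.*

*Proof.* The sites $(0,2)$ and $(0,-2)$ lie on the same meridian in $z^0$. Given two distinct, nonantipodal points of the sphere, a unique rotation takes the first to $z^0(0,2)$ and the second due south of it. This rotation depends continuously on the two points. So normalization only removes the rotations.

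By Lemma 3.2, $\|\xi^w\|_E=O(\varepsilon/n)$, which is less than $\rho\varepsilon$. Every configuration sufficiently close to $z^w$ is therefore a rotation of a competitor in Step 4. Thus $z^w$ is a local solution. The statements on its value and contacts follow from (4), because $\xi^w=o(\varepsilon)$.

Along a path as in the statement, consider the times at which the configuration is a rotation of a competitor in Step 4. This set of times is closed. By Lemma 3.2 it is also open, so it contains the whole path. $\square$

### 3.2 The core determines the vacancies

The true multipliers of $z^w$ need not be close to those of Table 1. They do, however, satisfy the same equations in the limit.

**Lemma 3.4.** *For large $M$, the core of $z^w$ contains both outer rows. For each $i$, it also contains the one of the two sites $(36i+12,0)$ and $(36i+16,0)$ that was not deleted.*

*Proof.* Let $\mu$ be a multiplier, scaled so that $\max_e\mu_e=3$. It is supported on $E$ and satisfies

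$$\sum_{e\in E}\mu_e\nabla F_e(z^w)=0. \tag{10}$$

Take the inner product of (10) with $\zeta$. By (3) and (5), the sum of $\mu_e$ over all oblique and inner edges is $O(n\varepsilon)=o(1)$.

Next consider the horizontal equation at an outer site. The two outer multipliers there differ by at most $C\varepsilon$ plus $C$ times the two oblique multipliers. Summing along the rows, we find numbers $m_+$ and $m_-$, with $\max\{m_+,m_-\}=3$, such that the outer multipliers of row $\pm2$ all equal $m_\pm+o(1)$.

Now add the vertical equations at all sites. By (5), an oblique or inner edge contributes $O(\varepsilon\mu_e)$. By (6), an outer edge of row $\pm2$ contributes $\mp(4\sqrt3+o(1))\varepsilon\mu_e$. Hence $m_+-m_-=o(1)$, and all outer multipliers equal $3+o(1)$. This proves the first claim.

Average $\mu$ with its reflection in the equator, and define $a_j^\pm,b_j^\pm,H_j,G_j\ge0$ from the average as in Section 2.2. On oblique and inner edges, the error in (5) contributes $O(\varepsilon\mu_e)=o(\varepsilon)$ to (10). Dividing (10) by $\varepsilon$ and using (6), we see that (7), and hence (8), hold up to $o(1)$.

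The first and third equations of (8) give

$$G=12+b_2-b_2'+o(1),\qquad 0\le b_2\le18+o(1).$$

So the values of $G$ in any two consecutive cells add up to at least $6-o(1)$. One of the cells starting at $36i+12$ and $36i+16$ has a deleted site, and there $G=0$. In the other cell $G>0$, which proves the second claim. $\square$

### 3.3 The number of local solutions

**Theorem 3.5.** *Fix $\eta\in(0,1]$, and let $M$ be large enough in terms of $\eta$. Let $p\ge178M$. Suppose that $p-178M$ points can be placed on the sphere of $\mathbb R^3$ with mutual distances at least $(1+\eta)\theta$ and with latitudes of absolute value at least $4\theta$. Then (1) has at least*

$$\frac{2^M}{4(178M)^2}$$

*local solutions of value $(1+o(1))\theta$ that are pairwise inequivalent and have pairwise noncongruent cores.*

*Proof.* Add the given points to $z^w$ and call the result $\omega^w$. The added points are at distance greater than $2\theta$ from the belt, so they have no contacts. Adding points cannot increase $\delta$. Hence $\omega^w$ is a local solution with the same value and core as $z^w$.

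Fix a word $v$. Let $\mathcal Q$ be the set of isometries that take some point of $z^v$ to $z^0(0,2)$ and some other, nonantipodal point of $z^v$ due south of it. Then $|\mathcal Q|\le2(178M)^2$.

Suppose an isometry $Q$ takes the core of $\omega^v$ onto the core of $\omega^w$. The latter contains the sites $(0,\pm2)$, so $Q\in\mathcal Q$. By Lemma 3.4, the core of $\omega^w$, as a subset of the sphere, determines $w$. This case therefore occurs for at most $|\mathcal Q|$ words $w$.

Suppose instead that $\omega^w$ is equivalent to $\omega^v$. Apply Theorem 3.3 to the path followed by the belt points of $\omega^w$. For some isometry $Q$, the set $Q\omega^v$ then contains a normalized configuration $z^0+\xi$ on the sites of $w$, with $\xi=o(1)$.

Each point of this configuration has a neighbor at distance $(1+o(1))\theta$, so none is the image of an added point. Thus $Qz^v=z^0+\xi$ as sets. Again $Q\in\mathcal Q$, and $Q$ determines $w$.

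Each word consequently excludes at most $2|\mathcal Q|$ words, itself included. A greedy selection completes the proof. $\square$

**Corollary 3.6.** *Let $d=3$ and fix $\gamma\in(0,1)$. There is $c>0$ such that, for all large $p$, problem (1) has at least $e^{c\sqrt p}$ local solutions of value $(\gamma+o(1))\delta^*(p)$ that are pairwise inequivalent and have pairwise noncongruent cores.*

*Proof.* Take $M=\lfloor\pi/(18\gamma\delta^*(p))\rfloor$. Then $M$ is of order $\sqrt p$, and $\theta=(\gamma+o(1))\delta^*(p)$.

Choose $\eta\in(0,1]$ with $(1+\eta)^2\gamma\le1$. By the asymptotics of $\delta^*$, an optimal configuration of $\lceil(1+\eta)p\rceil$ points has separation at least $(1+\eta)\theta$. A random rotation places an expected fraction $\sin4\theta=o(1)$ of its points at latitudes of absolute value less than $4\theta$. For some rotation, at least $p$ points lie outside this band, and Theorem 3.5 applies. $\square$

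The upper bound below uses two classical facts. There are at most $C^p$ unlabeled triangulations of the sphere with $p$ vertices [22]. A real algebraic set in $\mathbb R^m$ defined by equations of degree at most $k$ has at most $k(2k-1)^{m-1}$ connected components [16].

**Theorem 3.7.** *For all sufficiently large $p$,*

$$1.003^{\,p}\le N(p,3)\le C^{\,p}.$$

*Moreover, there are at least $1.003^p$ pairwise inequivalent nonglobal local solutions with value of order $1/p$ and pairwise noncongruent cores.*

*Proof.* For the lower bound, apply Theorem 3.5 with $M=\lfloor p/178\rfloor$. The at most 177 additional points can be equally spaced at latitude $\pi/4$. Note that $2^{1/178}>1.0039$. The solutions are nonglobal because $\theta$ is of order $1/p$.

For the upper bound, we first count values and then count classes with a given value.

*Values.* A local solution has $\delta>0$. Each contact is an edge of the convex hull, because the closed cap having it as a diameter contains no other point. The contact graph is therefore a subgraph of a triangulation, and up to relabeling there are at most $C^p$ possibilities.

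Fix such a graph, with $ij$ ranging over its edges, and consider the algebraic set

$$\|\omega^i\|^2=1,\qquad\langle\omega^i,\omega^j\rangle=\alpha,\qquad\sum_{ij}\nu_{ij}^2=1,\qquad\sum_j\nu_{ij}^2\,\omega^j=\lambda_i\omega^i .$$

It has at most $C^p$ components. Along a piecewise smooth path in it,

$$\dot\alpha=\sum_{ij}\nu_{ij}^2\,\frac d{dt}\langle\omega^i,\omega^j\rangle=\sum_i\lambda_i\langle\dot\omega^i,\omega^i\rangle=0.$$

So $\alpha$ is constant on each component, and local solutions take at most $C^p$ values.

*Classes with value $t$.* The compact semialgebraic set $\{\delta\ge t\}$ has finitely many components, all path connected. For a positive $t'<t$ close to $t$, they lie in distinct components of the open set $\{\delta>t'\}$. Each of the latter contains a configuration with no four coplanar points. After relabeling, its convex hull realizes one of at most $C^p$ fixed triangulations $T$.

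Let $U_T$ consist of the configurations in which all edges of $T$ are longer than $t'$ and no two adjacent triangles of $T$ are coplanar. Using one auxiliary variable per condition, we can write $U_T$ as the projection of an algebraic set defined by equations of degree at most 4 in $O(p)$ variables. So $U_T$ has at most $C^p$ components.

Let $U_T^*\subset U_T$ be the subset on which $\delta>t'$ and the plane of each triangle has all other points strictly on one side. It is open, and it suffices to show that it is closed in $U_T$.

On $U_T^*$, the value $\delta$ is attained on an edge of $T$. Hence at a limit point in $U_T$ we still have $\delta>t'$, and the planes still support the configuration. A fourth point in the plane of a triangle would lie on its circumcircle, strictly beyond one side. The plane of the triangle adjacent along that side would then separate this point from the opposite vertex, which is impossible. $\square$

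## 4 Growing dimension

In this section we work with Gram matrices, and letters are used independently of Sections 2 and 3. Describing a configuration through the kernel of a matrix supported on its noncontacts is an idea from the study of the Colin de Verdière invariant [12, 18].

A tangent field $\xi$ at $\omega$ defines a symmetric matrix with zero diagonal,

$$D_{ij}=\langle\xi^i,\omega^j\rangle+\langle\omega^i,\xi^j\rangle .$$

A configuration that spans $\mathbb R^d$ is *infinitesimally jammed* if $D\le0$ on all contacts implies $D=0$. In that case $\xi$ is an infinitesimal rotation [5, Lemma 2.1].

Such a configuration is a strict local solution modulo rotations (see [5, Theorem 2.2]). Indeed, suppose that noncongruent configurations of no smaller value converge to $\omega$. Rotate each to be as close to $\omega$ as possible. A limit of the normalized differences is then a nonzero tangent field, orthogonal to the rotations, with $D\le0$ on contacts. This is a contradiction.

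A *Steiner system* with block size $h$ is a family of $h$-subsets of a $k$-set such that each pair lies in exactly one of them.

**Theorem 4.1.** *Consider a Steiner system with $k$ points and $d$ blocks of size $h$, where $3\le h<k$. It gives an infinitesimally jammed, nonglobal local solution of (1) with $p=d+k$ points in $\mathbb R^d$. The noncontacts of this solution form the incidence graph of the system.*

*Proof.* Each point lies in $r=(k-1)/(h-1)$ blocks. Joining a point to the points of a block that misses it shows that $r\ge h$. Hence $d=kr/h\ge k$.

Let $A$ be the $k\times d$ incidence matrix, let $J$ denote all-ones matrices, and put $s=\sqrt{r-1}$. Then $AA^T=s^2I+J$. Define

$$R=\frac1s\begin{pmatrix}0&A\\A^T&0\end{pmatrix},\qquad u=\begin{pmatrix}(s+r)\mathbf 1_k\\(s+h)\mathbf 1_d\end{pmatrix},\qquad a=\frac{k}{s\,\mathbf 1^Tu},\qquad\Gamma=I+aJ-R .$$

*The configuration.* Since $rh-s^2=k$, we have $(R-I)u=(k/s)\mathbf 1$, and so $\Gamma u=0$. The plane spanned by $(\mathbf 1_k,0)$ and $(0,\mathbf 1_d)$ is invariant. On it $\Gamma$ has trace $2+ap$, so its eigenvalues there are $0$ and $2+ap$.

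On the orthogonal complement, $J$ vanishes and the eigenvalues of $R$ belong to $\{1,0,-1\}$. The eigenspace for $1$ is

$$\{(x,A^Tx/s):\ x\perp\mathbf 1_k\}.$$

Thus $\Gamma$ is positive semidefinite, with nullity $k$ and rank $d$.

It follows that $\Gamma/(1+a)$ is the Gram matrix of $p$ unit vectors spanning $\mathbb R^d$. All inner products between distinct vectors equal $a/(1+a)>0$, except those of incident point-block pairs, which are smaller. Since $p\le2d$, any $p$ of the vectors $\pm e_1,\dots,\pm e_d$ have a strictly better value.

*A positive multiplier.* Put

$$Z=\begin{pmatrix}I\\A^T/s\end{pmatrix}\Big(I-\frac Jk\Big),\qquad\Omega=uu^T-\frac{s(s+r)(s+h)}{1-h/k}\,ZZ^T .$$

The range of $\Omega$ lies in $\ker\Gamma$. The off-diagonal entries of $ZZ^T$ for two points, for a point $i$ and a block $t$, and for two blocks $t,t'$ are, respectively,

$$-\frac1k,\qquad\frac{A_{it}-h/k}{s},\qquad\frac{|t\cap t'|-h^2/k}{s^2}.$$

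Hence $\Omega$ vanishes on incidences, and it is positive on all other pairs that involve a point.

For two blocks we have $|t\cap t'|\le1$, so it is enough to check that

$$s(s+h)(k-h)>(s+r)(k-h^2).$$

Using $k-h=(h-1)s^2$ and $k-h^2=(h-1)(s^2-h)$, this becomes

$$s^4+hs^3>(s^2+s+1)(s^2-h),$$

which holds because $h\ge3$ and $s\ge1$. So $\Omega$ is positive on all contacts.

*Jamming.* Let $D$ come from a tangent field and satisfy $D\le0$ on contacts. The quadratic form of $D$ vanishes on $\ker\Gamma$, so $\sum_{i,j}\Omega_{ij}D_{ij}=0$. Therefore $D$ vanishes on all contacts. Its only possibly nonzero entries form a $k\times d$ matrix $B$ supported on incidences, together with its transpose.

We have $x^TBA^Tx=0$ for all $x\perp\mathbf 1_k$. Put $\beta_i=\sum_tB_{it}$ and take $x=e_i-e_j$. If $t$ is the block containing $i$ and $j$, we obtain

$$(B_{it}-\beta_i)+(B_{jt}-\beta_j)=0 .$$

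Each block has at least three points, so $B_{it}=\beta_i$ whenever $i\in t$. Summing over $t$ gives $\beta_i=r\beta_i$. Hence $B=0$. $\square$

**Corollary 4.2.** *Let $k\to\infty$ with $k\equiv1,3\pmod6$, and put $d=k(k-1)/6$ and $p=d+k$. Then (1) has at least $p^{(1/2-o(1))p}$ pairwise noncongruent, infinitesimally jammed, nonglobal local solutions. In particular, $N(p,d)\ge p^{(1/2-o(1))p}$.*

*Proof.* Take $h=3$. For $k>7$, points and blocks have different degrees in the incidence graph. So congruent configurations come from isomorphic systems. Solutions that are strict modulo rotations are equivalent only if they are congruent.

By Keevash's theorem [11], there are $((1+o(1))k/e^2)^{k^2/6}$ Steiner triple systems on $k$ labeled points. Divide by $k!$ and use $p\sim k^2/6$. $\square$

These examples have $p-d\sim\sqrt{6d}$. For $d+2\le p\le2d$ the optimal value is $\sqrt2$ [19]. The last result shows that, among infinitesimally jammed nonglobal solutions in this range, the order $\sqrt d$ cannot be lowered.

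**Theorem 4.3.** *Let $d\ge2$. If an infinitesimally jammed configuration of $p=d+k$ points spanning $\mathbb R^d$ has value less than $\sqrt2$, then $d<k(k-1)/2$.*

*Proof.* A positive multiple of the Gram matrix has the form $\Gamma=I+aJ-R$. Here $a>0$, and $R$ is positive on noncontacts and zero elsewhere.

The matrices $D$ produced by tangent fields are exactly the symmetric matrices with zero diagonal whose quadratic form vanishes on $\ker\Gamma$. The last condition consists of $k(k+1)/2$ linear equations.

If there were at least $k(k+1)/2$ noncontacts, some nonzero $D$ would be supported on the noncontacts and a single contact. Then $D$ or $-D$ would contradict jamming. So there are fewer than $k(k+1)/2$ noncontacts.

By jamming and strict complementarity in linear programming, some multiplier is positive on all contacts. Completing it with suitable diagonal entries gives a symmetric matrix $\Omega$ with $\Gamma\Omega=0$. Every point has a contact, since otherwise it could move alone. The diagonal of $\Gamma\Omega=0$ therefore gives

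$$\Omega_{ll}=-a\sum_i\Omega_{il}<0 .$$

The other entries give

$$\sum_iR_{ji}\Omega_{il}=\Omega_{jl}-\Omega_{ll}>0\qquad(j\ne l).$$

The term $i=l$ on the left is nonpositive. Thus, for every $l\ne j$, the point $j$ forms a noncontact with some point other than $l$. Each point consequently belongs to at least two noncontacts, and there are at least $p$ noncontacts in all. Hence $d+k<k(k+1)/2$. $\square$

## 5 Final remarks

The number of local solutions of the hard-spheres problem is exponential in $p$ for $d=3$, and it can be superexponential when $d$ grows with $p$. The configurations constructed here are local maximizers, so no necessary optimality condition, of any order, can reject them. This gives a rigorous basis to the observation in [8] that motivated this work.

Several questions remain open.

- For $d=3$, we have not proved that the solutions are isolated or that their values are distinct. Theorem 3.3 only confines each belt point, up to a common rotation, to a region of size $O(n^{-4})$, while the separation is of order $n^{-1}$.
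- For values of order $p^{-1/2}$, our lower bound is $e^{c\sqrt p}$, and most points of those solutions have no contacts. An exponential bound in that range would need a different construction.
- The lower bound for a fixed dimension $d\ge4$ is not covered.
- Theorem 4.1 needs a Steiner system with exactly $d$ blocks, and Theorem 4.3 concerns only infinitesimally jammed configurations. We do not know whether every local solution is global when $p-d=o(\sqrt d)$.
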